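# A short proof of the linear rate of the Glowinski–Le Tallec splitting method under co-coercivity and strong monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the linear convergence theorems of Vuong and Strodiot for the Glowinski–Le Tallec splitting method in Hilbert spaces. The problem is to find a zero of $A+B$, where $A$ and $B$ are maximal monotone, $B$ is co-coercive with modulus $\sigma$, and one of the two operators is strongly monotone. The outer steplength is at most $2\sigma$. Squaring the three equations that make up an iteration gives a single estimate, which contains their three rates and needs no distinction of cases. When $B$ is strongly monotone and the inner steplength does not exceed the outer one, we also determine the exact worst-case rate.

**Keywords** Maximal monotone operator · Glowinski–Le Tallec splitting method · Co-coercivity · Linear convergence · Equilibrium problem

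## 1 Introduction

Equilibrium problems in the sense of Blum and Oettli [3] give a common formulation to minimization problems, variational inequalities and Nash games; solution methods are surveyed in [2]. Under convexity, differentiability and monotonicity assumptions, such a problem becomes an inclusion $0\in Ax+Bx$ with $A$ and $B$ maximal monotone. It can then be solved by the three-step method of Glowinski and Le Tallec [7], which uses an outer steplength $\lambda_1$ and an inner steplength $\lambda_2$. Haubruge, Nguyen and Strodiot [8] analysed this method in finite dimension, and Vuong and Strodiot [12] obtained better rates in Hilbert spaces.

The main result of [12], Theorem 3.2 there, assumes that $B$ is co-coercive with modulus $\sigma$ and strongly monotone with modulus $\delta$. For $0<\lambda_2\le\lambda_1\le2\sigma$, it gives convergence at the linear rate
$$
r=\frac{1-\lambda_1(2\sigma-\lambda_1)\delta^2}{1+\lambda_2\delta}.
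$$
Two companion theorems treat $\lambda_2\ge\lambda_1$. Each of the three is proved by factoring the iteration map and bounding the Lipschitz constant of every factor. The key ingredient is a theorem on relaxed resolvents [12, Theorem 3.1], for whose proof the reader is sent to [8]. We know of no other proof of these rates in the literature.

Our approach is to take squared norms in the three equations that define an iteration. The first equation produces a nonnegative term which can be discarded in the analysis of a single forward–backward step. If it is kept, it is exactly the term needed to control the second equation. The theorem on relaxed resolvents is then unnecessary, and the three convergence theorems follow together from one three-line computation. The only results quoted in the proof are Minty's theorem, to define the iterates, and Banach's contraction principle, to show that a solution exists.

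The ingredients are classical. The three-equation form of the method goes back to [7], and comparing the vectors $y+\lambda a$ and $y-\lambda a$ for $a\in Ay$ is the device used by Lions and Mercier [9] for the Peaceman–Rachford scheme. Our contribution is the shorter derivation and the constants it yields for the present method.

Section 2 fixes the setting and proves two elementary lemmas. Section 3 contains the convergence proof, followed by a refinement that is not needed for the results of [12]. Section 4 returns to equilibrium problems, and Section 5 concludes.

## 2 Preliminaries

Throughout, $H\neq\{0\}$ is a real Hilbert space.

**Definition 2.1** Let $\gamma\ge0$ and $\sigma>0$.

(a) An operator $T:H\to2^H$ is *$\gamma$-monotone* if $\langle u-u',v-v'\rangle\ge\gamma\|u-u'\|^2$ whenever $v\in Tu$ and $v'\in Tu'$. This means monotone if $\gamma=0$, and strongly monotone with modulus $\gamma$ if $\gamma>0$. A monotone operator is *maximal* if it has no proper monotone extension.

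(b) An operator $T:H\to H$ is *co-coercive with modulus $\sigma$* if $\langle u-u',Tu-Tu'\rangle\ge\sigma\|Tu-Tu'\|^2$ for all $u,u'\in H$.

We study the problem
$$
(P)\qquad\text{find }x^*\in H\text{ with }0\in Ax^*+Bx^*
$$
under the following assumption.

**(S)** The operators $A:H\to2^H$ and $B:H\to H$ are maximal monotone, and $B$ is co-coercive with modulus $\sigma>0$. Moreover, $A$ is $\eta$-monotone and $B$ is $\delta$-monotone, where $\eta,\delta\ge0$ and $\eta+\delta>0$.

Minty's theorem [10] states that, if $T$ is maximal monotone and $t>0$, then every $p\in H$ has a unique representation $p=u+tv$ with $v\in Tu$. The resolvent is defined by $J_{tT}\,p=u$. For $x^0\in H$ and $\lambda_1,\lambda_2>0$, the Glowinski–Le Tallec iteration, as written in [12], is
$$
x^{k+1}=J_{\lambda_1A}(I-\lambda_1B)J_{\lambda_2B}\,\frac{\lambda_2}{\lambda_1}\,(\alpha J_{\lambda_1A}-I)(I-\lambda_1B)x^k,\qquad\alpha=1+\frac{\lambda_1}{\lambda_2}.\tag{2.1}
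$$

The first lemma is the vector form of the standard bounds for a backward and a forward step. The constant in (b) is known; see [11] and [4, Proposition 4].

**Lemma 2.1** *Let $u,v\in H$, $\gamma\ge0$ and $t>0$, with $\langle u,v\rangle\ge\gamma\|u\|^2$.*

(a) *We have $(1+t\gamma)\|u\|\le\|u+tv\|$.*

(b) *If also $\langle u,v\rangle\ge\sigma\|v\|^2$ and $t\le2\sigma$, then $\|u-tv\|^2\le[1-t\gamma(2-t/\sigma)]\,\|u\|^2$.*

*Proof* For (a), we have $(1+t\gamma)\|u\|^2\le\langle u,u+tv\rangle\le\|u\|\,\|u+tv\|$. For (b), expanding the square gives $\|u-tv\|^2\le\|u\|^2-t(2-t/\sigma)\langle u,v\rangle$, and $t(2-t/\sigma)\ge0$. □

**Lemma 2.2** *Under* (S), *we have $\sigma\delta\le1$, and $(P)$ has exactly one solution $x^*$.*

*Proof* Put $F=J_{\sigma A}(I-\sigma B)$. For $x_1\ne x_2$, write $Fx_i+\sigma a_i=x_i-\sigma Bx_i$ with $a_i\in A(Fx_i)$. Subtract these two equations, and apply Lemma 2.1(a) on the left and Lemma 2.1(b) on the right:
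$$
(1+\sigma\eta)^2\|Fx_1-Fx_2\|^2\le(1-\sigma\delta)\|x_1-x_2\|^2 .
$$
Hence $\sigma\delta\le1$, and $F$ is a strict contraction because $\eta+\delta>0$. By Banach's principle it has a unique fixed point. Finally, $Fx=x$ if and only if $-Bx\in Ax$. □

## 3 Convergence of the Glowinski–Le Tallec splitting method

Fix $k$, and write $x=x^k$ and $x^+=x^{k+1}$. Let $y$ and $z$ be the outputs of the first two resolvents evaluated in (2.1). The iteration then reads
$$
\begin{aligned}
y+\lambda_1a&=x-\lambda_1Bx, &\qquad& a\in Ay,\\
z+\lambda_2Bz&=y-\lambda_2a,\\
x^++\lambda_1a^+&=z-\lambda_1Bz, && a^+\in Ax^+,
\end{aligned}\tag{3.1}
$$
because $\frac{\lambda_2}{\lambda_1}\big(\alpha y-(y+\lambda_1a)\big)=y-\lambda_2a$. For $0<\lambda_1\le2\sigma$, we set
$$
c=1-\lambda_1\delta\Big(2-\frac{\lambda_1}{\sigma}\Big),\qquad m=\max\Big\{1,\frac{\lambda_2}{\lambda_1}\Big\},
$$
and note that $0\le1-\sigma\delta\le c\le1$.

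**Theorem 3.1** *Assume* (S), *and let $0<\lambda_1\le2\sigma$ and $\lambda_2>0$. Then the sequence* (2.1) *satisfies, for every $k\ge0$,*
$$
\|x^{k+1}-x^*\|\le R\,\|x^k-x^*\|,\qquad R=\frac{m\,c}{(1+\lambda_1\eta)(1+\lambda_2\delta)}.
$$
*It therefore converges linearly to $x^*$ whenever $R<1$, and in particular whenever $\lambda_2\le\lambda_1$.*

*Proof* Replace $A$ by $A(\cdot+x^*)+Bx^*$ and $B$ by $B(\cdot+x^*)-Bx^*$. This preserves (S). It also preserves (3.1), once $x^*$ is subtracted from $x,y,z,x^+$ and $Bx^*$ is added to $a,a^+$. We may thus assume that $x^*=0$, $B0=0$ and $0\in A0$.

Comparing with the origin in (S) shows that $\langle y,a\rangle\ge0$. It also shows that both parts of Lemma 2.1 apply to $(x,Bx)$ and $(z,Bz)$ with $\gamma=\delta$, and that part (a) applies to $(x^+,a^+)$ with $\gamma=\eta$. Now take squared norms in (3.1):
$$
\|y\|^2+\lambda_1^2\|a\|^2\ \le\ \|y+\lambda_1a\|^2=\|x-\lambda_1Bx\|^2\ \le\ c\,\|x\|^2,\tag{3.2}
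$$
$$
(1+\lambda_2\delta)^2\|z\|^2\ \le\ \|z+\lambda_2Bz\|^2=\|y-\lambda_2a\|^2\ \le\ \|y\|^2+\lambda_2^2\|a\|^2,\tag{3.3}
$$
$$
(1+\lambda_1\eta)^2\|x^+\|^2\ \le\ \|x^++\lambda_1a^+\|^2=\|z-\lambda_1Bz\|^2\ \le\ c\,\|z\|^2.\tag{3.4}
$$
The last member of (3.3) is at most $m^2$ times the first member of (3.2). Hence $(1+\lambda_2\delta)^2\|z\|^2\le m^2c\,\|x\|^2$, and (3.4) gives $\|x^+\|\le R\|x\|$. □

The convergence theorems of [12] are special cases.

**Corollary 3.1** *Assume* (S) *and $0<\lambda_1\le2\sigma$, and put $\bar c=1-\lambda_1(2\sigma-\lambda_1)\delta^2$. Then $\|x^{k+1}-x^*\|\le q\,\|x^k-x^*\|$ for all $k\ge0$ in each of the following cases.*

(a) [12, Theorem 3.2] *If $\delta>0$ and $0<\lambda_2\le\lambda_1$, with*
$$q=\frac{\bar c}{1+\lambda_2\delta}<1.$$

(b) [12, Theorem 3.3] *If $\eta>0$ and $\lambda_2\ge\lambda_1$, with*
$$q=\frac{\lambda_2}{\lambda_1(1+\lambda_1\eta)}.$$

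(c) [12, Theorem 3.4 when $\eta=0$, and (3.10) when $\eta>0$] *If $\delta>0$ and $\lambda_2\ge\lambda_1$, with*
$$q=\frac{\lambda_2\,\bar c}{\lambda_1(1+\lambda_1\eta)(1+\lambda_2\delta)}.$$

*In each case, $\{x^k\}$ converges linearly to the unique solution of $(P)$ if $q<1$.*

*Proof* We have $1-\bar c=\sigma\delta(1-c)$ and $\sigma\delta\le1$. Thus $c\le\bar c\le1$, and $R\le q$ in each case. □

*Remark 3.1* The middle step of (3.1) evaluates the multivalued operator $A$ explicitly, so $\|z\|$ cannot be bounded in terms of $\|y\|$ alone. In [12] this difficulty is handled by the Lipschitz theorem for $\alpha J_{\lambda_1A}-I$. A recent study of such relaxed resolvents is [5], where the ranges corresponding to $\lambda_2\le\lambda_1$ and $\lambda_2>\lambda_1$ are covered by different arguments (see Table 1 there).

Here it suffices to keep the term $\lambda_1^2\|a\|^2$ in (3.2), whose first inequality is firm nonexpansiveness written on the graph of $A$. The sign of $\langle y,a\rangle$ then settles both ranges at once. Since the error is measured from $x^*$, there is also no need to identify the fixed point of the iteration map.

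*Remark 3.2* For $\eta=0$, the condition $R<1$ is equivalent to $\lambda_2(c-\lambda_1\delta)<\lambda_1$. When $\lambda_1=3\sigma/2$, we have $c-\lambda_1\delta=1-\frac94\sigma\delta$. With this outer steplength, the method therefore converges linearly for every $\lambda_2>0$ as soon as $\sigma\delta\ge4/9$. In [12, Corollary 3.2], an unrestricted $\lambda_2$ requires $\sigma\delta\ge1/2$.

For $\lambda_2\le\lambda_1$, one more comparison gives the exact worst-case rate. Inequality (3.5) below is a Lipschitz bound for a relaxed resolvent of $B$. Sharp bounds of this kind are due to Giselsson [6, Theorem 7.2] for equal steplengths, and to Briceño-Arias, Roldán and Taylor [5, Theorem 6] in general. We include a direct proof of the case we need.

**Theorem 3.2** *Assume* (S) *with $\delta>0$, let $0<\lambda_2\le\lambda_1\le2\sigma$, and put $d=1+\lambda_2\delta(2+\lambda_2/\sigma)$. Then, for every $k\ge0$,*
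$$
\|x^{k+1}-x^*\|\le\frac{c}{\sqrt d}\,\|x^k-x^*\| .
$$

*Proof* Normalize as in the proof of Theorem 3.1, and let $e=\langle z,Bz\rangle/\sigma-\|Bz\|^2\ge0$. For every real $t$,
$$
\|z+tBz\|^2=\|z\|^2+t(2+t/\sigma)\langle z,Bz\rangle-t^2e .
$$
Take $t=-\lambda_1$ and then $t=\lambda_2$. Since $\langle z,Bz\rangle\ge\delta\|z\|^2$, $0\le c\le1\le d$ and $\lambda_2\le\lambda_1$, we get
$$
\begin{aligned}
\|z-\lambda_1Bz\|^2&\le c\|z\|^2-\lambda_1^2e\le c\,(\|z\|^2-\lambda_1^2e),\\
\|z+\lambda_2Bz\|^2&\ge d\|z\|^2-\lambda_2^2e\ge d\,(\|z\|^2-\lambda_1^2e).
\end{aligned}
$$
Therefore
$$
\|z-\lambda_1Bz\|^2\le\frac cd\,\|z+\lambda_2Bz\|^2.\tag{3.5}
$$
The left side is at least $\|x^+\|^2$ by (3.4), while $\|z+\lambda_2Bz\|^2\le c\|x\|^2$ by (3.2) and (3.3). □

As in [6], a scaled rotation shows that the bound is attained.

*Example 1* Let $\sigma,\delta>0$ with $\sigma\delta\le1$, and let $0<\lambda_1\le 2\sigma$. Regard $H=\mathbb C$ as a real Hilbert space, and let $B$ be multiplication by
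$$
b=\delta+i\sqrt{\delta/\sigma-\delta^2}.
$$
Then $\langle u,Bu\rangle=\delta|u|^2=\sigma|Bu|^2$ for all $u$. Moreover, $|1-\lambda_1b|^2=c$ and $|1+\lambda_2b|^2=d$.

If $A=0$, then $x^*=0$, and each iteration multiplies $x^k$ by $(1-\lambda_1b)^2/(1+\lambda_2b)$. This number has modulus $c/\sqrt d$. So the rate in Theorem 3.2 cannot be replaced by any smaller number depending only on $\sigma,\delta,\lambda_1,\lambda_2$.

If instead $A$ is multiplication by $i/\lambda_1$, then (S) still holds with $\eta=0$, and the multiplier has modulus
$$
\frac{c}{2\sqrt d}\sqrt{1+\lambda_2^2/\lambda_1^2}.
$$
For $\lambda_2=2\lambda_1$, this tends to $\sqrt5/2>1$ as $\delta\to0$. Thus some restriction on $\lambda_2$ is needed for convergence in general.

## 4 Application to equilibrium problems

Let $C\subset H$ be nonempty, closed and convex. Let $f:C\times C\to\mathbb R$ be such that, for each $x\in C$, we have $f(x,x)=0$ and $f(x,\cdot)$ is convex and differentiable at $x$. Problem $EP(f,C)$ asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$.

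We assume that $x\mapsto\nabla_2f(x,x)$ is the restriction to $C$ of an operator $B:H\to H$. It must be defined outside $C$ because the middle iterate need not be feasible. We take $A=N_C$, the normal cone operator. It is maximal monotone, and its resolvents all equal the projection $P_C$ [1]. System (3.1) becomes
$$
\begin{cases}
y^k=P_C(x^k-\lambda_1Bx^k),\\
a^k=(x^k-y^k)/\lambda_1-Bx^k,\\
z^k=(I+\lambda_2B)^{-1}(y^k-\lambda_2a^k),\\
x^{k+1}=P_C(z^k-\lambda_1Bz^k).
\end{cases}\tag{4.1}
$$

**Corollary 4.1** *Suppose that, on $H$, the operator $B$ is co-coercive with modulus $\sigma>0$ and strongly monotone with modulus $\delta>0$. Let $0<\lambda_1\le2\sigma$. Then $EP(f,C)$ has a unique solution, and the sequence* (4.1) *converges linearly to it in each of the following cases:*

(a) *$0<\lambda_2\le\lambda_1$, at the rate $c/\sqrt d$;*

(b) *$\lambda_2>\lambda_1$ and $\lambda_2(c-\lambda_1\delta)<\lambda_1$, at the rate $\lambda_2c/[\lambda_1(1+\lambda_2\delta)]$.*

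*Proof* A point $x^*\in C$ solves $EP(f,C)$ if and only if it minimizes the convex function $f(x^*,\cdot)$ over $C$, that is, if and only if $0\in N_C(x^*)+Bx^*$. A continuous monotone map from $H$ to $H$ is maximal monotone [1, Corollary 20.28], so (S) holds with $\eta=0$. The result follows from Lemma 2.2, Theorems 3.1 and 3.2, and Remark 3.2. □

## 5 Conclusion

Under assumption (S) and for $\lambda_1\le2\sigma$, the three linear rates of [12] follow from the inequalities (3.2)–(3.4), one for each substep of the method. When $B$ is strongly monotone and $\lambda_2\le\lambda_1\le2\sigma$, the worst-case rate over all admissible spaces and operators is exactly $c/\sqrt d$. For $\lambda_2>\lambda_1$, Theorem 3.1 gives a sufficient condition for convergence and Example 1 shows that divergence can occur. The exact rate in that range is not determined here.
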